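# Autocorrelation functions of count time series with prescribed marginal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian series can have any autocorrelation function (ACF), but a stationary Poisson series cannot. Let $\sigma^2$ be the one-step linear prediction error variance of an ACF, relative to the variance of the series. We prove that, for large $\lambda$, every ACF with $\sigma^2>C(\log\lambda)^4/\sqrt\lambda$ belongs to a strictly stationary series whose marginal distribution is exactly Poisson($\lambda$). Some ARMA(1,1) ACF with $\sigma^2\ge 1/(7\sqrt{\lambda\log\lambda})$ does not, so the threshold is determined up to logarithmic factors. In particular, every nondeterministic ACF is a Poisson ACF for all large means. The sufficient condition extends to convolution powers of any nondegenerate count distribution with an exponential moment, including binomial and negative binomial distributions of large size. For a count distribution with finite variance and no exponential moment, no condition $\sigma^2>s$ with $s<1$ is sufficient. The series can be taken ergodic if the ACF has a positive lower semicontinuous spectral density; otherwise ergodicity is not claimed. The proof combines random rounding with a coupling of a forward and a backward recursion.

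**Keywords:** Autocorrelation function, Count time series, Marginal distribution, Prediction error, Random rounding operator

## 1 Introduction

For Gaussian series, the marginal distribution and the ACF can be chosen separately. For counts they cannot. Jia et al. (2023) and Kong & Lund (2023) observe that no Poisson series has the ACF $(-1)^h$, and that the Gaussian existence theorem has no counterpart for counts. It is therefore natural to ask which ACFs do occur.

Existing models give partial answers. Discrete and thinning-based autoregressions (Jacobs & Lewis, 1978; McKenzie, 1985) produce nonnegative correlations, and renewal constructions (Cui & Lund, 2009) add some negative ones. The softplus model of Weiß et al. (2022) and the random rounded model of Liu & Yuan (2024) admit negative coefficients, but they do not prescribe the marginal distribution. Liu & Yuan obtain an exact ARMA autocorrelation structure only for nonnegative coefficients. Outside particular models, McMillan (1955) described the covariances of $\pm1$ processes by an infinite family of inequalities, and Borichev et al. (2017) showed that a stationary integer-valued series with a spectral gap is periodic.

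The most flexible class in use is the latent Gaussian class of Jia et al. (2023). Here $X_t=G(Z_t)$, where $(Z_t)$ is a stationary standard Gaussian series and $G$ is the quantile transformation to a distribution $P$. It attains every possible correlation of a single pair. For random vectors it is known to miss some feasible correlation matrices (Ghosh & Henderson, 2002). For time series it misses ACFs that are arbitrarily close to white noise. To state this, put $\rho_{s,r}(0)=1$ and
$$\rho_{s,r}(h)=(1-s)(-r)^{|h|},\qquad h\ne0,\quad 0<s<1,\quad 0<r\le1. \tag{1.1}$$
For $r<1$ this is a causal and invertible ARMA(1,1) ACF, with relative prediction error variance at least $s$.

**Proposition 1.1.** *Let $P$ be a count distribution with finite variance that is not symmetric about its mean. For every $s\in(0,1)$ and all $r$ close enough to 1, no latent Gaussian series with marginal $P$ has the ACF $\rho_{s,r}$.*

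Liu & Yuan (2013, 2024) express the price of discreteness through one-step prediction: the conditional variance of an integer-valued series is at least that of the random rounding of its conditional mean. This suggests looking for an existence criterion that involves only the relative prediction error variance $\sigma^2$. We find one, as follows.

- (a) For large $\lambda$, every ACF with $\sigma^2>C(\log\lambda)^4/\sqrt\lambda$ is attained with exactly Poisson($\lambda$) marginals. Negative correlations, long memory, spectral zeros and singular spectral components are all allowed.
- (b) The order $\lambda^{-1/2}$ is optimal up to logarithmic factors, already for ARMA(1,1) ACFs.
- (c) For the convolution powers of a nondegenerate count distribution with finite variance, the threshold tends to zero if the distribution has an exponential moment. Otherwise it is identically one.
- (d) Above the threshold, the series can be taken ergodic if the ACF has a positive lower semicontinuous spectral density.

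We know of no earlier condition on $\sigma^2$ alone that guarantees a Poisson series with a given ACF. By Proposition 1.1, latent Gaussian series cannot provide one.

Section 2 defines the threshold, and Section 3 states the main results. Section 4 describes the construction, and Section 5 lists what remains open. All proofs are in Section S1 of the Supplementary Material, which follows the discussion.

## 2 Background and the prediction threshold

### 2.1 Prediction error and random rounding

Integrals over frequencies, and the measure $|E|$ of a set of frequencies, refer to normalized Lebesgue measure on $(-\pi,\pi]$. An ACF $\rho$ has a spectral probability measure $F$. If $f$ is the density of its absolutely continuous part, the Kolmogorov–Szegő formula gives the relative one-step linear prediction error variance
$$\sigma^2(\rho)=\exp\int\log f\ \in[0,1].$$
The ACF is *nondeterministic* if $\sigma^2(\rho)>0$.

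The random rounding operator of Liu & Yuan (2013) is
$$\odot_1(x,U)=\lfloor x\rfloor+1(U\ge1+\lfloor x\rfloor-x),$$
with $U$ uniform on $[0,1]$. It is an integer within distance one of $x$, and its mean is $x$.

### 2.2 The threshold

Let $P$ be a distribution on $\mathbb Z_+$ with mean $m$ and variance $v\in(0,\infty)$. An ACF is *attainable with $P$* if it belongs to a strictly stationary series with marginal distribution $P$. Define
$$T(P)=\sup\{\sigma^2(\rho):\rho\text{ is not attainable with }P\},\qquad\sup\emptyset=0.$$
Thus every ACF with $\sigma^2(\rho)>T(P)$ is attainable, and no smaller number has this property.

Let $M(z)=\sum_kP(k)e^{z(k-m)}$, and let $K\ge1$ be a constant.

**Condition (K).** The function $M$ is finite for $|\operatorname{Re}z|\le1/K$, and:

1. On $|z|\le1/K$ it has an analytic logarithm $\Lambda$ with $|\Lambda(z)-vz^2/2|\le Kv|z|^3$.
2. $|M(\theta+\mathrm i\omega)|\le M(\theta)e^{-v\omega^2/K}$ for $|\theta|\le1/K$ and $|\omega|\le\pi$.

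**Remark 2.1.** For the Poisson distribution, $\Lambda(z)=\lambda(e^z-1-z)$. Hence Condition (K) holds for all $\lambda$ with one absolute constant $K$.

## 3 Attainable autocorrelation structures and ergodicity

### 3.1 Size of the threshold

**Theorem 3.1.** *For every $K$ there are constants $C$ and $v_*$ with the following property. If $P$ satisfies Condition (K), has variance $v\ge v_*$ and has third central moment $\kappa_3$, then*
$$\frac{|\kappa_3|-1}{6v^{3/2}\sqrt{\log v}}\ \le\ T(P)\ \le\ C\,\frac{(\log v)^4}{\sqrt v}.$$
*For each positive $s$ below the left-hand side, $\rho_{s,r}$ is not attainable when $r$ is close enough to 1. In particular, for all large $\lambda$,*
$$\frac1{7\sqrt{\lambda\log\lambda}}\ \le\ T(\mathrm{Poisson}(\lambda))\ \le\ C\,\frac{(\log\lambda)^4}{\sqrt\lambda}.$$

**Remark 3.1.** It follows that a nondeterministic ACF is attainable with Poisson($\lambda$) whenever $\lambda\ge C'\sigma^{-4}\log^8(e/\sigma^2)$, where $C'$ is an absolute constant. The power $\sigma^{-4}$ cannot be reduced.

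**Remark 3.2.** Random rounding has conditional variance at most $1/4$, which might suggest a threshold of order $1/\lambda$. The threshold is much larger because of skewness. The proof of the lower bound does not use integrality.

**Theorem 3.2.** *Let $Q$ be a nondegenerate count distribution with finite variance.*

*(a) Suppose that $\sum_ke^{\theta k}Q(k)<\infty$ for some $\theta>0$. Then $T(Q^{*n})\le C_Q(\log n)^4/\sqrt n$ for $n\ge2$. If the third central moment of $Q$ is nonzero, then also $T(Q^{*n})\ge c_Q/\sqrt{n\log n}$ for large $n$, with $c_Q>0$.*

*(b) If $Q$ has no exponential moment, then $T(Q^{*n})=1$ for every $n\ge1$.*

Part (a) covers binomial and negative binomial distributions with fixed success probability and large size, so it allows both underdispersion and overdispersion.

### 3.2 Ergodicity

**Theorem 3.3.** *Let $P$ be a count distribution with finite positive variance, and let $\sigma^2(\rho)>T(P)$. Suppose that the spectral measure of $\rho$ is absolutely continuous, with a lower semicontinuous density taking values in $(0,\infty]$. Then $\rho$ is attained with $P$ by an ergodic series.*

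This applies to causal and invertible ARMA ACFs above the threshold, and to their fractionally integrated versions with memory parameter in $(0,1/2)$.

## 4 Construction by random rounding

In this section $P$ satisfies Condition (K), and $v$ exceeds a constant depending only on $K$. The positive constants $c$ and $C$ depend only on $K$. Put
$$L=\sqrt v,\qquad \Gamma=L/(\log v)^4,\qquad V=\{k\in\mathbb Z:|k-m|\le L\}.$$
We write $\delta_k$ for a point mass or a unit vector, $|\mu|$ for the total mass of a measure, and $\Delta b(k)=b(k+1)-2b(k)+b(k-1)$.

### 4.1 Reduction to a cost bound

Call a real summable sequence $\psi=(\psi_j)_{j\ge0}$ an *admissible filter* if its transfer function $\hat\psi$ satisfies
$$\psi_0=1,\qquad\hat\psi(0)=0,\qquad\Gamma/2\le\max|\hat\psi|^2\le\Gamma.$$
For a square-integrable stationary series $Y$, let $F_Y$ be the measure with Fourier coefficients $E(Y_0Y_h)$. Define its *energy* by
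$$\mathcal E(Y)=\int|\hat\psi|^{-2}\,dF_Y\in[0,\infty].$$
The square root of the energy is subadditive, and the energy is additive for orthogonal series. It is linear under mixing of laws and invariant under time reversal. Since $\hat\psi(0)=0$, finite energy implies mean zero.

The *cost* of a finite measure $\mu$ on $\mathbb Z$ is
$$\mathcal C(\mu)=|\mu|\,\inf\{\mathcal E(X-m):X\text{ strictly stationary with marginal }\mu/|\mu|\}.$$
By mixing, the cost is countably subadditive. A measure of finite cost has mean $m$ after normalization.

**Proposition 4.1.** *$T(P)\le4v^{-1}\sup_\psi\mathcal C(P)$, where the supremum is over admissible filters.*

It therefore suffices to fix an admissible $\psi$ and prove $\mathcal C(P)\le Cv/\Gamma$. No autocorrelation has to be matched.

### 4.2 A bounded rounding recursion

Let $w_1,\dots,w_n\in\mathbb R^n$ satisfy $w_s(t)=0$ for $t<s$, $w_s(s)=1$ and $\|w_s\|_2\le\ell$. Unless stated otherwise, $w_s(t)=\psi_{t-s}$ and $\ell=\sqrt\Gamma$. Given an input $(Y_t)$ and a number $\beta\ge1$, consider
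$$\begin{aligned}
\xi_t&=Y_t+\sum_{s<t}e_sw_s(t)+\beta c_t(u_1,\dots,u_{t-1}),\\
X_t&=\odot_1(\xi_t,U_t)+\varepsilon_t,\\
u_t&=(X_t-\xi_t)/\beta,\qquad e_t=\beta(u_t+c_t).
\end{aligned}\tag{4.1}$$
The $U_t$ are i.i.d. uniform and independent of the input. The $\varepsilon_t$ are any integers with $|\varepsilon_t|\le\beta-1$.

**Proposition 4.2.** *The functions $c_t$ can be chosen, depending only on the $w_s$ and $\ell$, so that always*
$$X=Y+\sum_se_sw_s,\qquad|e_t|\le3\beta,\qquad|X_t-Y_t|\le C\beta\ell.$$
*If every $\varepsilon_t$ is zero, then $E(X_t\mid Y)=Y_t$.*

**Remark 4.1.** Without $c_t$, recursion (4.1) is random rounding with error feedback, as in noise-shaping quantization (Gerzon & Craven, 1989). The bound on $X_t-Y_t$, which is free of $n$ and of $\sum_j|\psi_j|$, comes from the proof of the Komlós conjecture by Guo et al. (2026). We use the form of that argument given by Karingula & Lovett (2026).

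### 4.3 Three ways to change the marginal distribution

Let $\nu_1=\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$.

**Proposition 4.3.** *There is a symmetric distribution $\nu=\nu_0*\nu_1$ on $\mathbb Z$, with $\nu_0$ a distribution, that is supported in $[-C\sqrt\Gamma,C\sqrt\Gamma]$, has variance $\gamma\ge\Gamma$, and has the following property. If $\mu$ is a distribution on $\mathbb Z$ and $b:\mathbb Z\to\mathbb R$ satisfies $|\nu_1*b|\le\mu/4$ pointwise, then*
$$\mathcal C\big(\nu*(\mu+\Delta b)\big)\le\mathcal C(\mu)+C.$$

This is the main step. In a single recursion, a state-dependent innovation variance disturbs the distribution of all later observations. We instead add a forward recursion and subtract a backward one, and let only the *coupling* of their innovations depend on the state. At time $t$ the first uses the innovations up to $t$, and the second uses those from $t$ onwards. The marginal distribution at time $t$ therefore involves the coupling at time $t$ alone.

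Repeating this step reproduces the bulk of $P$ up to a very small remainder. The next proposition supplies the remainder one point at a time, at the price of extra mass on $V$.

**Proposition 4.4.** *For every $k\in\mathbb Z$ there is a measure $S_k\ge0$ on $V$ such that the mass and the cost of $\delta_k+S_k$ are at most $v^{C(1+|k-m|/L)}$.*

The last proposition converts that extra mass into a convolution with $\nu$, which Proposition 4.3 can then offset exactly.

**Proposition 4.5.** *Let $S\ge0$ be a measure on $V$ with $|S|\le v^{-2}$. There is a distribution $\pi$ on $\{k:|k-m|\le4L\}$ such that $\nu*(\pi+S)-S$ is a distribution of cost at most $v$.*

## 5 Discussion

With Poisson marginals of large mean $\lambda$, any ACF can be prescribed provided that it leaves a fraction $\lambda^{-1/2+o(1)}$ of the variance unpredictable, and this exponent is exact. The result concerns existence. It uses a separation argument and gives neither a likelihood nor numerical constants, so it says nothing about small means.

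Three questions remain open. The logarithmic gap in Theorem 3.1 is not closed. For symmetric marginals we have no matching lower bound. Finally, we do not know whether an ergodic series exists above the threshold when the spectral density has zeros.

## Supplementary Material

### S1 Proofs

The stationary laws with marginal $P$ form a weakly compact convex set. On this set $E(X_0X_h)$ is continuous, by uniform integrability. Hence the attainable ACFs form a convex set that is compact under pointwise convergence.

**Proof of Proposition 1.1.** By the Hermite expansion, $\rho_X=\sum_{j\ge1}\ell_j\rho_Z^j$, where $\ell_j\ge0$ and $\sum\ell_j=1$. Some even $j$ has $\ell_j>0$, since otherwise $G-m$ would be odd and $P$ symmetric. The latent Gaussian ACFs are a continuous image of the set of all ACFs, so they form a compact set.

The spectral measure of $\rho_X$ is $\sum\ell_jF_Z^{*j}$. If it has an atom, then so does $F_Z$. In that case every even convolution power of $F_Z$ has an atom at 0. The spectral measure of $\rho_{s,1}$ has an atom at $\pi$ and none at 0. So $\rho_{s,1}$ lies outside the compact set, and so does $\rho_{s,r}$ for $r$ near 1. ∎

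**Proof of Proposition 4.1.** Let $\rho$ be unattainable. By separation there is a cosine polynomial $q$ with $\int q\,dF<\int q\,dF'$ for every attainable spectral measure $F'$. It is nonconstant. Adding a constant to $q$ preserves the inequality.

For $q>0$, the ratio $\exp(\int\log q)/\min q$ depends continuously on the added constant. It tends to $\infty$ as $\min q\downarrow0$ and to 1 as $\min q\to\infty$. After rescaling, we may therefore assume that $\int\log q=0$ and $1/\min q=3\Gamma/4$.

By the Fejér–Riesz theorem, $q=|a|^2$ on the unit circle, where $a$ is a real polynomial with $a(0)=1$ and no zeros in the closed disc. Let $\psi$ have generating function
$$\frac{1-z}{(1-rz)\,a(z)},\qquad 0<r<1.$$
On the circle, $|1-z|/|1-rz|\le2/(1+r)$, and this ratio tends to 1 for $z\neq1$ as $r\uparrow1$. So $\psi$ is admissible for $r$ near 1, and $q\le4|\hat\psi|^{-2}$. For every stationary $X$ with marginal $P$, Jensen's inequality gives
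$$\sigma^2(\rho)=\exp\int\log(qf)\le\int q\,dF\le4\mathcal E(X-m)/v.\qquad∎$$

The induction in the next lemma is that of Karingula & Lovett (2026). The use of Fisher information goes back to Smirnov & Vershynin (2026). We need a density that also exploits small row norms.

**Lemma S1.** *There is an absolute $c_0>0$ with the following property. Let $B$ be a real matrix with $n$ columns and Euclidean row norms $r_i$, such that*
$$\sum_iB_{is}^2\min(1,r_i^2)\le c_0\quad\text{for every }s. \tag{S.1}$$
*Then there are multilinear functions $c_s(u_1,\dots,u_{s-1})$, vanishing at the origin, such that $|c_s|\le2$ and $\|B(u+c(u))\|_\infty\le1$ on $[-1,1]^n$. Moreover, $\|Bz\|_\infty\le1$ for some $z\in\{-1,1\}^n$.*

*Proof.* Let $\chi(u)=(1-u^4)_+^3$, which is even, log-concave and $C^2$. Let $\varrho$ be the density on $\mathbb R^n$ proportional to $e^{-\|z\|^2/800}\prod_i\chi((Bz)_i)$. Put $H=-(\log\chi)''$ on $(-1,1)$, so that $\chi H\le84u^2$. Since $\int\partial_s^2\varrho=0$,
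$$\int\frac{(\partial_s\varrho)^2}{\varrho}=\frac1{400}+\sum_iB_{is}^2\,E_\varrho H((Bz)_i).$$
For $r_i>0$, the density of $(Bz)_i$ is proportional to $\chi g$. Here $g$ is the $N(0,400r_i^2)$ density times an even function supported in $[-1,1]$. That function is log-concave by Prékopa (1973), and hence nonincreasing in $|u|$. Therefore $\int\chi g\ge c\int g$, and
$$E_\varrho H((Bz)_i)\le C\frac{\int u^2g}{\int g}\le C\min(1,r_i^2).$$
For small $c_0$, the Fisher information above is at most $1/81$. By Cauchy–Schwarz, translation by $6\delta_s$ then moves $\varrho$ by at most $1/3$ in total variation.

We prove the following claim by induction on $j$. Let $\varrho$ be any density on $\mathbb R^n\times\{0,1\}^l$, with mean $\bar\varrho$, that has this translation property for $s\le j$. Then there are functions $c_s:\{-1,1\}^{s-1}\to[-2,2]$ such that, for all signs $u$,
$$\bar\varrho+\sum_{s\le j}(u_s+c_s)\delta_s\in\operatorname{conv}\{\varrho>0\}.$$
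For $j=0$, a mean lies in the convex hull of any set of full measure. For $j\ge1$, add one binary coordinate and put
$$\varrho'(z,0)=\tfrac12\max_\pm\varrho(z\pm3\delta_j),\qquad\varrho'(z,1)=\tfrac12\min_\pm\varrho(z\pm3\delta_j).$$
Sorting two numbers is an $\ell^1$ contraction, so $\varrho'$ inherits the translation property. Its mean is $(\bar\varrho,a)$ with $a\ge1/3$.

By induction, $(\bar\varrho+\sum_{s<j}(u_s+c_s)\delta_s,\,a)$ is a convex combination of points of $\{\varrho'>0\}$. The points with new coordinate 0 have total weight $1-a$. Each can be moved into $\{\varrho>0\}$ by one of $\pm3\delta_j$. This defines a displacement $c_j\delta_j$ with $|c_j|\le2$ that depends only on $u_1,\dots,u_{j-1}$. The other points can be moved both ways, which supplies any further displacement in $[-3a,3a]\delta_j$. The claim follows.

Our density has mean zero, so the claim gives the required bound at the vertices of the cube. By symmetry we may replace $c(u)$ by $\{c(u)-c(-u)\}/2$. The multilinear extension vanishes at the origin, and the bounds extend by convexity. For the last assertion, choose the $u_s\in[-1,1]$ successively so that $u_s+c_s=\pm1$. ∎

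**Proof of Proposition 4.2.** Apply Lemma S1 to the columns $\sqrt{c_0}\,w_s/\ell$, and note that $|u_t|\le1$. If $\varepsilon\equiv0$, the $u_t$ are martingale differences given $Y$. Every nonconstant multilinear monomial in them has conditional mean zero, so $E(e_t\mid Y)=0$. ∎

**Lemma S2.** *Suppose that $D^{(n)}_t=(\psi*e^{(n)})_t$ for $1\le t\le n$, that these variables are bounded uniformly in $t$ and $n$, and that $E\|e^{(n)}\|^2_{\ell^2(\mathbb Z)}\le bn$. Move the time origin to a uniform point of $\{1,\dots,n\}$. Then every weak subsequential limit $D$ is stationary, and $\mathcal E(D)\le b$.*

*Proof.* Stationarity is the usual consequence of averaging. If $g$ is a finite real filter with $|\hat g\hat\psi|\le1$, then $\int|\hat g|^2dF_D=E(g*D)_0^2\le b$. By the Fejér–Riesz theorem and monotone convergence, the supremum of the left side is $\mathcal E(D)$. ∎

We call this operation *passing to the stationary limit*. It is always applied jointly to all the series in a construction.

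Let $\omega_0$ maximize $|\hat\psi|$. A *sinusoid* is a series $Y_t=\operatorname{Re}(\zeta e^{\mathrm i\omega_0t})$ with $\zeta$ rotation invariant. It is strictly stationary, and
$$\mathcal E(Y)\le2E(Y_0^2)/\Gamma. \tag{S.2}$$

**Proof of Proposition 4.3.** Run (4.1) with $\beta=2$, with i.i.d. fair bits $\varepsilon_t\in\{0,1\}$, and with an independent sinusoid as input. Take its amplitude $|\zeta|$ to be a large constant multiple of $\sqrt\Gamma$. Let $N$ be the output in the stationary limit. Proposition 4.2 and (S.2) give
$$|N_t|\le C\sqrt\Gamma,\qquad\mathcal E(N)\le C,\qquad EN_0=0,\qquad\operatorname{var}(N_0)\ge\Gamma.$$
Put $Z_t=N_t-\varepsilon_t$. The bits $(\varepsilon_s)_{s\ge0}$ are i.i.d. and independent of $(Z_0,(\varepsilon_s)_{s<0})$, because this property survives shifting and weak limits. So the conditional law of $Z_0$ given all the bits depends only on $(\varepsilon_s)_{s<0}$.

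Let $\nu_0$ be the law of the difference of two independent copies of $Z_0$. Then $\nu=\nu_0*\nu_1$ is the corresponding law for $N_0$, so it has the stated support and variance.

Let $X$ be stationary with marginal $\mu$, and put $a=(\nu_1*b)/\mu\in[-1/4,1/4]$ on the support of $\mu$. Given $X$, draw independent pairs $(\varepsilon_t,\varepsilon'_t)$. The values $(0,1)$ and $(1,0)$ each have probability $1/4+a(X_t)$, and $(0,0)$ and $(1,1)$ each have probability $1/4-a(X_t)$. Each of the sequences $\varepsilon$ and $\varepsilon'$, taken alone, consists of i.i.d. fair bits and is independent of $X$.

Given all these variables, draw $N$ from its conditional law given $\varepsilon$. Independently, draw $N'$ from the conditional law given $\varepsilon'$ in the *time-reversed* copy of $(N,\varepsilon)$. The joint system is stationary. Each of $N$ and $N'$ is centred and independent of $X$, so
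$$\mathcal E(X+N-N'-m)=\mathcal E(X-m)+\mathcal E(N-N')\le\mathcal E(X-m)+C.$$

Put $Z'_0=N'_0-\varepsilon'_0$. Given $X$, the three collections $(\varepsilon_s)_{s<0}$, $(\varepsilon'_s)_{s>0}$ and $(\varepsilon_0,\varepsilon'_0)$ are independent, and the laws of the first two do not involve $X$. Consequently $Z_0$, $Z'_0$ and $X_0+\varepsilon_0-\varepsilon'_0$ are independent. The last has law $\nu_1*\mu+\Delta(a\mu)=\nu_1*(\mu+\Delta b)$. Hence $X_0+N_0-N_0'$ has law $\nu*(\mu+\Delta b)$. ∎

From now on we write $x=k-m$ and $y=|x|/L$ for the integer $k$ under consideration.

**Proof of Proposition 4.4.** We use the paving theorem of Marcus et al. (2015). It states that the index set of a zero-diagonal Hermitian matrix can be partitioned into at most $C\epsilon^{-4}$ parts, such that each corresponding principal submatrix has at most $\epsilon$ times the operator norm of the whole matrix.

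*Step 1: a kernel close to $\delta_0$.* Choose a power of two $\alpha$ with $1/200<\alpha(1+y)\le1/100$. Let $E=\{|\hat\psi|^2<\Gamma^{-1/\alpha}\}$. Jensen's inequality gives
$$0\le\int\log|\hat\psi|^2\le(1-|E|/\alpha)\log\Gamma,$$
so $|E|\le\alpha$. Define a real even sequence $b$ by $\hat b=1_{E^c}/(1-|E|)$. Then
$$b_0=1,\qquad|b_j|\le2\alpha\ \ (j\ne0),\qquad\sum_{j\ne0}b_j^2\le1,\qquad|\hat b|\le2,\qquad|\hat b|^2\le4\Gamma^{1/\alpha}|\hat\psi|^2.$$

*Step 2: a sparse set of times.* Put $\epsilon=c_1\alpha^2$, where $c_1\le1$ and $18c_1^2\le c_0$. Let $\mathcal H=\{j:|b_j|>\epsilon\}$, which contains 0 and has at most $2\epsilon^{-2}$ elements. The function
$$\varphi(j)=1(j\in\mathcal H-\mathcal H)+\epsilon^{-2}\sum_tb_t^2b_{t+j}^2$$
has sum at most $8\epsilon^{-4}$. Keep each point of $\{1,\dots,n\}$ independently with probability $\epsilon^4/16$. Then delete every kept $s$ for which $\sum_{s'\ne s}\varphi(s-s')\ge1$, the sum being over kept points. By Markov's inequality, some outcome leaves at least $\epsilon^4n/32$ points.

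Apply paving to $(b_{s-s'})-I$, and to the Hermitian and skew-Hermitian parts of $(\psi_{s-s'})-I$. We obtain a set $\mathcal S$ of at least $(\alpha/v)^Cn$ points such that
$$\sum_{s'\in\mathcal S\setminus\{s\}}\varphi(s-s')<1\quad(s\in\mathcal S),\qquad\|(b_{s-s'})_{\mathcal S\times\mathcal S}-I\|\le\epsilon,\qquad\|(\psi_{s-s'})_{\mathcal S\times\mathcal S}-I\|\le\tfrac12.$$

*Step 3: real spikes.* Let $B=(b_{t-s})$ for $1\le t\le n$ and $s\in\mathcal S$, and let $B_{\mathcal S}$ be its square submatrix on $\mathcal S$. Write
$$BB_{\mathcal S}^{-1}=B_1+B_2+B_3.$$
Here $B_1$ contains the entries of $B$ with $t-s\in\mathcal H$, $B_2=B-B_1$, and $\|B_3\|\le4\epsilon$. Each row of $B_1$ has at most one nonzero entry.

Stack $B_2/\alpha$ on top of $B_3/\alpha$. For this matrix the sum in (S.1) is at most $2\epsilon^2/\alpha^4+16\epsilon^2/\alpha^2\le c_0$. The same holds after deleting columns.

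We now round by halving, in the manner of Lovász et al. (1986). Start from $z=0\in\mathbb R^{\mathcal S}$, with all coordinates active. For $a=\alpha,2\alpha,\dots,1/2$ in turn, add $a$ times a sign vector from Lemma S1 on the active coordinates. Choose it so that at least half the signs are positive, and keep only those coordinates active. At the end,
$$z\in\{-\alpha,1-\alpha\}^{\mathcal S},\qquad\|B_2z\|_\infty\le\alpha,\qquad\|B_3z\|_\infty\le\alpha,$$
and $\mathcal S^+=\{s:z_s=1-\alpha\}$ contains at least a fraction $\alpha$ of $\mathcal S$.

Put $Y=xBB_{\mathcal S}^{-1}z/(1-\alpha)$. Then $Y_t=x$ on $\mathcal S^+$. Elsewhere, $|Y_t|\le4\alpha|x|/(1-\alpha)\le L/2$. By Step 1, $Y=\psi*e$ on $\{1,\dots,n\}$ for some $e$ with $\|e\|^2\le Cx^2\Gamma^{1/\alpha}n$.

*Step 4: rounding without moving the spikes.* Let $\Psi=(\psi_{t-s})_{t,s\le n}$, and let $\Psi_+$ be its principal submatrix on $\mathcal S^+$. It is lower triangular, and $\|\Psi_+^{-1}\|\le2$. For $s\notin\mathcal S^+$ put
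$$f_s=\delta_s-\Psi_+^{-1}\{(\Psi\delta_s)|_{\mathcal S^+}\},\qquad w_s=\Psi f_s,$$
where vectors on $\mathcal S^+$ are extended by zero. The vector $w_s$ vanishes on $\mathcal S^+$ and before time $s$, and $w_s(s)=1$. The matrix with columns $f_s$ has norm at most $3\sqrt\Gamma$, so $\|w_s\|_2\le3\Gamma$.

Run (4.1) on the times outside $\mathcal S^+$, with these $w_s$, input $m+Y$, $\beta=1$ and $\varepsilon\equiv0$. The integer sequence $X=m+Y+\sum e_sw_s$ equals $k$ on $\mathcal S^+$. It lies in $V$ elsewhere, because $C\Gamma\le L/2$. Also, $X-m=\psi*e'$ on $\{1,\dots,n\}$ with $\|e'\|^2\le C(x^2\Gamma^{1/\alpha}+\Gamma)n$.

In the stationary limit, the marginal is $\vartheta\delta_k$ plus a nonnegative measure on $V$, where $\vartheta\ge(\alpha/v)^C$. Dividing by $\vartheta$ proves the proposition. ∎

Let $g_\nu(k)=\sum_l\nu(l)(l-k)^+-(-k)^+$. It is supported in $[-C\sqrt\Gamma,C\sqrt\Gamma]$, and
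$$\Delta g_\nu=\nu-\delta_0,\qquad0\le g_\nu\le C\sqrt\Gamma,\qquad\sum_kg_\nu(k)=\gamma/2. \tag{S.3}$$

**Proof of Proposition 4.5.** Put $g=g_\nu*S$. Then $\Delta g=\nu*S-S$ and $0\le g\le C\sqrt\Gamma/v^2$, and $g$ is supported in $|x|\le2L$. Let $h=\lceil C_2\sqrt\Gamma\rceil$ with $C_2$ large. We run two versions of (4.1), with independent uniform variables.

- The first has zero input, $\beta=2h$ and $\varepsilon_t=a_t+a_t'$. The $a_t$ are uniform on $\{-h,\dots,h\}$, the $a'_t$ have law $\nu$, and all are independent. Its output $N$ satisfies $|N_t|\le Ch\sqrt\Gamma=o(L)$.
- The second has input $m+Y$, where $Y$ is an independent sinusoid with $|\zeta|=3L$. It has $\beta=2$ and $\varepsilon_t=\iota_t\in\{-1,0,1\}$, specified below. Its output is $X'$.

Put $X_t=X'_t+N_t$ and $X_t^-=X_t-\iota_t$. Each $\iota_t$ will be drawn, with fresh randomness, from a law depending on $X_t^-$. Thus $X_t^-=Z_t+a_t+a'_t$, with $Z_t$ independent of $(a_t,a'_t)$. So $X_t^-$ has law $\nu*\pi_t$, where $\pi_t$ is supported in $|x|\le4L$.

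Fix $k$ with $|x|\le2L$. The variable $Y_t$ is independent of the first recursion, and its density is at least $c/L$ on $(-3L,3L)$. Hence, with probability at least $c/L$, it is within one of $x-(N_t-a_t-a'_t)$. On that event, Proposition 4.2 gives $|k-Z_t-a'_t|\le C\sqrt\Gamma$, with $C$ independent of $C_2$. We take $C_2$ larger than this constant. Since the event is independent of $a_t$,
$$\mathbb P(X_t^-=k)\ge c/(Lh)\ge2g(k).$$

When $X_t^-=k$, let $\iota_t=1$ and $\iota_t=-1$ each have probability $g(k)/\mathbb P(X_t^-=k)$. This defines the construction successively in $t$, and $X_t$ has law $\nu*\pi_t+\Delta g$. In the stationary limit the marginal is $\nu*\pi+\Delta g$. Its cost is at most $C(v/\Gamma+h^2)\le v$. ∎

We now treat the bulk of $P$. Put
$$A=(\log v)^{5/4},\qquad J=\lfloor v/(A^2\Gamma)\rfloor,\qquad W_a=\{k:y\le aA\},\qquad p(k)=(2\pi v)^{-1/2}e^{-y^2/2}.$$
These choices give
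$$A/\log v\to\infty,\qquad A^3\Gamma/L\to0,\qquad J/(\Gamma\log v)\to\infty. \tag{S.4}$$
On $W_5$, the function $p$ changes by a bounded factor over distances $C\sqrt\Gamma$. With $I=\lceil A^2\rceil$ and $\epsilon_0=e^{-3A^2}$, define the approximate deconvolution
$$\tilde P=\sum_{0\le i<I}(\delta_0-\nu)^{*i}*P.$$

**Lemma S3.**

*(a) $P(k)=p(k)\exp\{O((1+y^3)/L)\}$ for $|x|\le cv$.*

*(b) $P(k)\le2e^{-Ay/4}$ for $y\ge A/2$.*

*(c) On $W_2$, $|\tilde P-P|\le2p/L$ and $|P-\nu*\tilde P|\le\epsilon_0$.*

*Proof.* This is the usual saddle-point calculation. By Cauchy's estimate, $|\Lambda'''|\le Cv$ for $|z|\le1/(2K)$. For $|x|\le cv$, choose $\theta$ with $\Lambda'(\theta)=x$. Then
$$|\theta|\le\frac{2y}L,\qquad\Lambda(\theta)-\theta x=-\frac{y^2}2+O\Big(\frac{y^3}L\Big),\qquad\Lambda''(\theta)=v\Big\{1+O\Big(\frac yL\Big)\Big\}.$$
Fourier inversion gives
$$P(k)=e^{\Lambda(\theta)-\theta x}\,\frac1{2\pi}\int_{-\pi}^\pi\frac{M(\theta+\mathrm i\omega)}{M(\theta)}e^{-\mathrm i\omega x}\,d\omega.$$
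The integrand is $\exp\{-\Lambda''(\theta)\omega^2/2+O(v|\omega|^3)\}$ for $|\omega|\le c$. Its modulus is at most $e^{-v\omega^2/K}$ throughout. This proves (a). Part (b) is Chernoff's bound with $\theta=\pm A/(2L)$.

Let $M_\nu$ be the moment generating function of $\nu$. Convolution with $(\delta_0-\nu)^{*i}$ multiplies the integrand by $\{1-M_\nu(\theta+\mathrm i\omega)\}^i$. For $k\in W_2$, this factor has modulus at most $\{C\Gamma(\theta^2+\omega^2)\}^i$. Hence, for $1\le i\le I$,
$$|(\delta_0-\nu)^{*i}*P|\le\{C\Gamma(A^2+i)/v\}^ip\le L^{-i}p\quad\text{on }W_2.$$
Since $P-\nu*\tilde P=(\delta_0-\nu)^{*I}*P$, part (c) follows. ∎

**Lemma S4.** *There are distributions $\mu_j=\mu_0*\nu^{*j}$, $0\le j\le2J$, each of cost at most $Cv/\Gamma$, such that:*

*(a) $\mu_j\ge cp$ on $W_3$, for $J\le j\le2J$;*

*(b) $|\mu_{2J-1}-p|\le C(A/L)(1+y^2)p$ on $W_1$;*

*(c) $\mu_{2J-1}\le\tilde P$ on $W_2\setminus W_1$, and $\mu_{2J}\le P$ outside $W_1$.*

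*Proof.* Let $\eta=C_1A/L$, with $C_1$ fixed below. Put $v_j=v(1-\eta)-(2J-j)\gamma$, so that $1-C/A^2\le v_j/v\le1$. Let $Y$ be a sinusoid whose $\zeta$ has independent $N(0,v_0)$ coordinates. Round $m+Y$ by (4.1), with $\beta=1$ and $\varepsilon\equiv0$. The stationary limit is an integer series $m+Y+D$ with
$$|D_t|\le C\sqrt\Gamma,\qquad E(D_0\mid Y_0)=0,\qquad\mathcal E(D)\le9.$$
Let $\mu'_0$ be its marginal. Let $\mu_0$ be the marginal after conditioning on the shift-invariant event $|\zeta|\le4AL$, whose complement has probability at most $e^{-8A^2}$. Conditioning at most doubles the energy. So (S.2) and Proposition 4.3 with $b=0$ give the cost bound. With $\mu'_j=\mu'_0*\nu^{*j}$, we have
$$|\mu_j-\mu'_j|\le e^{-8A^2},\qquad\mu_j\le(1+1/L)\mu'_j. \tag{S.5}$$

Let $p_j$ be the $N(m,v_j)$ density. We claim that
$$\mu'_j=p_j\{1+O(1/L)\}\quad\text{on }W_5,\qquad J\le j\le2J. \tag{S.6}$$
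Use Fourier inversion on the line $z=\theta+\mathrm i\omega$, with $\theta=x/v_j=O(A/L)$. Since $E(D_0\mid Y_0)=0$,
$$M_0(z):=Ee^{z(Y_0+D_0)}=e^{v_0z^2/2}+O(\Gamma|z|^2e^{v_0\theta^2/2}).$$
For $|\omega|\le c\Gamma^{-1/2}$, the symmetry of $\nu$ gives $M_\nu(z)^j=\exp\{j\gamma z^2/2+O(J\Gamma^2|z|^4)\}$. On this range, therefore,
$$|M_0(z)M_\nu(z)^j-e^{v_jz^2/2}|\le Ce^{v_j\theta^2/2}(\Gamma|z|^2+J\Gamma^2|z|^4)e^{-J\Gamma\omega^2/4}.$$
Because $J\Gamma\sim v/A^2$, the integral of this error contributes a relative error $O(\Gamma A^3/v)=o(1/L)$.

For the remaining $|\omega|\le\pi$, the factor $\nu_1$ gives $|M_\nu(z)|\le M_\nu(\theta)e^{-c\omega^2}$. These frequencies contribute a relative error $O(Le^{-cJ/\Gamma})$, as does the tail of the Gaussian integral. By (S.4), this proves (S.6).

Parts (a) and (b) follow from (S.5) and (S.6), since $e^{-8A^2}\le p/L$ on $W_3$.

For $j\in\{2J-1,2J\}$, we have $\log(p_j/p)\le-\eta A^2/4=-C_1A^3/(4L)$ outside $W_1$. Lemma S3 gives $P\ge p(1-CA^3/L)$ on $W_5$, and the same bound for $\tilde P$ on $W_2$. Here $C$ does not depend on $C_1$. A large $C_1$ therefore proves (c) inside $W_5$.

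The measure $\mu_0$ is supported in $|x|\le4AL+C\sqrt\Gamma$. So Hoeffding's inequality gives $\mu_{2J}\le2e^{-cA^2y^2}$ outside $W_5$. Also, $\mu_{2J}$ is supported in $|x|\le5AL+CJ\sqrt\Gamma=o(v)$. On the part of this support outside $W_5$, Lemma S3(a) gives $P\ge L^{-1}e^{-2y^2}$. This completes (c). ∎

**Lemma S5.** *Let $d$ be a signed measure on $W_2$, with zero mass and zero first moment, such that $|d|\le C(A/L)(1+y^2)p$ pointwise. Then $\mu_{2J}+\nu*d$ is a distribution of cost at most $C'v/\Gamma$.*

*Proof.* Put
$$g(k)=\sum_l(l-k)^+d(l)=\sum_l(k-l)^+d(l).$$
It is supported in $W_2$, and $\Delta g=d$. For $x\ge0$, the first expression gives
$$|g(k)|\le C\frac AL\,p(k)\sum_{i\ge1}i\Big\{1+\frac{(x+i)^2}v\Big\}e^{-xi/v-i^2/(2v)}\le CAL\,p(k).$$
The last step uses $\sum_iie^{-ai}\le a^{-2}$. The second expression gives the same bound for $x<0$. By (S.3),
$$|\nu*g-g|=|g_\nu*d|\le C\Gamma A^3p/L.$$

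For $0\le i\le J$, define
$$\tilde\mu_i=\mu_{J+i}+\frac iJ\,\nu*d,\qquad b_i=\frac gJ+\frac iJ(g-\nu*g).$$
By Lemma S4(a), each $\tilde\mu_i$ is a distribution with $\tilde\mu_i\ge cp$ on $W_3$. Direct substitution shows that $\tilde\mu_{i+1}=\nu*(\tilde\mu_i+\Delta b_i)$.

The function $\nu_1*b_i$ is supported in $W_3$, and it is bounded by $C(A^3\Gamma/L)p=o(p)$. So Proposition 4.3 applies at each step, and $\mathcal C(\tilde\mu_J)\le\mathcal C(\mu_J)+CJ\le C'v/\Gamma$. ∎

**Proof of Theorem 3.1.** *Upper bound.* Put $w=1/v$, and define
$$d_0=1_{W_1}\{\tilde P-(1-w)\mu_{2J-1}\}-\epsilon_01_{W_2},\qquad R=P-(1-w)\mu_{2J}-\nu*d_0.$$
Lemmas S3 and S4(b) give $|d_0|\le C(A/L)(1+y^2)p$.

We first show that $R\ge0$. On $W_{3/2}$,
$$R=(P-\nu*\tilde P+\epsilon_0)+\nu*\big[1_{W_1^c}\{\tilde P-(1-w)\mu_{2J-1}\}\big].$$
Both terms are nonnegative, by Lemmas S3(c) and S4(c). Outside $W_{3/2}$ we have $\nu*d_0\le0$, so $R\ge P-\mu_{2J}\ge0$.

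The same formula gives $R\le2\epsilon_0$ on $W_{1/2}$. Elsewhere, $R\le P+Cp1_{W_3}$. With Lemma S3(b), this yields
$$0\le R(k)\le Ce^{-A(1+y)/8}\quad\text{for all }k.$$

Let $\Sigma=\sum_kR(k)S_k$, which is a measure on $V$. Since $A/\log v\to\infty$, Proposition 4.4 shows that $R+\Sigma$ has mass and cost at most $v^{-4}$.

Put $w'=w-|R+\Sigma|\ge w/2$, and apply Proposition 4.5 to $S=\Sigma/w'$. The nonnegative measure
$$P_1=(R+\Sigma)+w'\{\nu*(\pi+S)-S\}=R+\nu*(w'\pi+\Sigma)$$
has mass $w$ and cost at most 2. By the definition of $R$,
$$P=(1-w)(\mu_{2J}+\nu*d)+P_1,\qquad d=\frac{d_0-w'\pi-\Sigma}{1-w}. \tag{S.7}$$
The distributions $P$, $\mu_{2J}$ and $P_1/w$ all have mean $m$, and $\nu$ is symmetric. So $d$ has zero mass and zero first moment. The measure $w'\pi+\Sigma$ has mass at most $1/v$ and is supported in $y\le4$, so it is bounded by $Cp/L$.

Thus Lemma S5 applies to $d$, and (S.7) gives $\mathcal C(P)\le Cv/\Gamma$. All constants are independent of $\psi$. Proposition 4.1 now gives $T(P)\le C/\Gamma$.

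*Lower bound.* The ACF $\rho_{s,1}$ has $\sigma^2=s$. Suppose that $X$ attains it. Let $\bar X$ and $\bar X'$ be the mean-square limits of the averages of $X_t-m$ over even and odd times. Then
$$E\bar X^2=E\bar X'^2=-E(\bar X\bar X')=(1-s)v,$$
so $\bar X'=-\bar X$. These two variables have the same law, so $\bar X$ is symmetric. By the ergodic theorem, $E(X_0-m\mid\bar X)=\bar X$. Hence $E(X_0-m-\bar X)^2=sv$.

Put $\ell=2\sqrt{v\log v}$. Let $\phi$ be the odd function with $\phi'(0)=0$ and $\phi''(u)=6\max\{-\ell,\min(u,\ell)\}$. Then $E\phi(\bar X)=0$, and Taylor expansion about $\bar X$ gives
$$|E\phi(X_0-m)|\le3\ell sv.$$
Moreover, $|u^3-\phi(u)|\le|u|^31(|u|>\ell)$. By Chernoff's bound with $\theta=\pm\ell/v$, the expectation of the right side at $u=X_0-m$ is at most $4\ell^3v^{-2}\le1$.

Therefore $|\kappa_3|\le3\ell sv+1$. For smaller $s$, the ACF $\rho_{s,1}$ is not attainable. By compactness, neither is $\rho_{s,r}$ for $r$ near 1. The Poisson case follows from Remark 2.1 and $\kappa_3=v=\lambda$. ∎

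**Proof of Theorem 3.2.** (a) The threshold is invariant under affine changes of the support. We may therefore assume that the differences of the support points of $Q$ generate $\mathbb Z$.

Part 1 of Condition (K) holds for $Q$ by analyticity. Let $Q_\theta$ be the exponential tilt of $Q$. For small $|\theta|$ and $|\omega|\le\pi$,
$$1-\Big|\frac{M(\theta+\mathrm i\omega)}{M(\theta)}\Big|^2=\sum_{k,l}Q_\theta(k)Q_\theta(l)\{1-\cos((k-l)\omega)\}\ge c\omega^2.$$
To see this, retain finitely many support points whose differences generate $\mathbb Z$. Hence part 2 holds as well. Both parts pass to $Q^{*n}$ with the same $K$, so Theorem 3.1 applies for large $n$. The bound $T\le1$ covers the remaining $n$.

(b) It suffices to show that $T(P)<1$ forces $P$ to have an exponential moment. Choose $\epsilon>0$ with $e^{-2\epsilon}>T(P)$. For an integer $N\ge3$, let $f=e^{-\epsilon N}$ on $|\omega|\le2\pi/N$. Let $f$ be constant elsewhere, with $\int f=1$. Then $\sigma^2\ge e^{-2\epsilon}$, so some $X$ with marginal $P$ has this normalized spectral density.

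The weights $a_t=\{\sin(\pi t/N)/(\pi t/N)\}^2$ are nonnegative, with $a_0=1$ and $\sum a_t=N$. Their transform is supported in $|\omega|\le2\pi/N$. Thus $\sum a_tX_t$ is at least $X_0$, has mean $Nm$, and has variance at most $vN^2e^{-\epsilon N}$. Chebyshev's inequality gives
$$\mathbb P\{X_0\ge N(m+1)\}\le ve^{-\epsilon N}\quad\text{for all }N\ge3.\qquad∎$$

**Proof of Theorem 3.3.** We adapt the category argument of Parthasarathy (1961). Let $\mathcal K_\eta(f)$ be the set of stationary laws with marginal $P$ that have a continuous normalized spectral density bounded by $(1+\eta)f$. Put $\mathcal K(f)=\bigcap_{\eta>0}\overline{\mathcal K_\eta(f)}$.

The function $f$ is an increasing limit of positive even continuous functions. After normalization these eventually have $\sigma^2>T(P)$. So the compact set $\mathcal K(f)$ is nonempty. Each of its members has a normalized spectral measure that is dominated by $f$, and hence equal to $f$.

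For a cylinder event $E$, let $V_E(\mathbb Q)$ be the infimum over $n$ of the variance of the frequency of $E$ along $n$ shifts. This infimum is also the limit as $n\to\infty$. The function $V_E$ is upper semicontinuous, and $\mathbb Q$ is ergodic exactly when all $V_E(\mathbb Q)$ vanish. By Baire's theorem, it suffices to show that $\{V_E<1/j\}$ is dense in $\mathcal K(f)$ for every $E$ and $j$.

Fix $\mathbb Q\in\mathcal K(f)$ and a small $\epsilon<1/j$. Choose $\eta\in(0,\epsilon)$ with $(1-\eta/\epsilon)\sigma^2(\rho)>T(P)$. Take $\mathbb Q_1\in\mathcal K_{\eta/2}(f)$ close to $\mathbb Q$. Concatenate independent blocks of length $N$ from $\mathbb Q_1$, and shift the origin uniformly over a block.

The resulting law $\mathbb Q_2$ is ergodic. Its spectral density $f_2$ is a Fejér mean of that of $\mathbb Q_1$. Since $\inf f>0$, for large $N$ the law $\mathbb Q_2$ belongs to $\mathcal K_\eta(f)$ and is close to $\mathbb Q$.

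The probability density
$$f_3=\{f-(1-\epsilon)f_2\}/\epsilon\ \ge\ (1-\eta/\epsilon)f$$
satisfies the assumptions of the theorem, so there is some $\mathbb Q_3\in\mathcal K(f_3)$. The mixture $(1-\epsilon)\mathbb Q_2+\epsilon\mathbb Q_3$ belongs to $\mathcal K(f)$, is close to $\mathbb Q$, and has $V_E\le\epsilon$. ∎
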